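# When is closedness generically superfluous in nonsmooth semi-infinite programming?

Claude

*Autonomous unpublished manuscript*

**Abstract** For a semi-infinite program with locally Lipschitz data, the Kuhn–Tucker constraint qualification yields multipliers if the cone generated by the active subgradients is closed. We ask how many objectives need this assumption. If every constraint is lower-$C^2$ (for instance convex or $C^{1,1}$), then for almost every linear perturbation of the objective, multipliers exist at all local minimizers where the Kuhn–Tucker qualification holds. The index set is arbitrary. If the objective is also translated generically, the Guignard qualification suffices. In dimension $n\ge3$ the smoothness assumption is sharp. For every modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, we construct a compactly indexed $C^{1,\omega}$ system that satisfies the Kuhn–Tucker qualification everywhere, and for which every linear objective in an open half-space has optimal solutions, none of them with multipliers. In the plane, Clarke regularity of the constraints is enough for the first result.

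**Keywords** Semi-infinite programming · Constraint qualification · Optimality condition · Generic property · Nonsmooth analysis

## 1 Introduction

In semi-infinite programming, finitely many variables are subject to a possibly infinite family of inequalities. We deal with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\ \ i\in I, \tag{SIP}$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz and the nonempty set $I$ carries no structure. Let $P$ be the feasible set, and let $Z(x)$ be the union of the Clarke subdifferentials of the constraints active at $x$.

Kanzi [9] studied the Guignard, Kuhn–Tucker and Cottle constraint qualifications (GCQ, KTCQ, CCQ) in this setting, together with the Pshenichnyi–Levin–Valadier (PLV) property. He proved that an optimal solution $\bar x$ satisfies

$$0\in\partial_cf(\bar x)+\overline{\operatorname{cone}}\,Z(\bar x)$$

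under the KTCQ, and also under the GCQ if the Clarke derivative $f^0(\bar x;\cdot)$ is concave. To remove the closure and obtain Karush–Kuhn–Tucker (KKT) multipliers, he assumes that $\operatorname{cone}Z(\bar x)$ is closed. His last example shows that multipliers may otherwise fail to exist. In that example, however, they are lost for only one direction of the linear objective. This suggests the following question.

*For a fixed system, is the closedness assumption needed for more than a null set of objectives?*

Non-closedness is usually handled by stronger qualifications, or by optimality conditions that involve nearly active constraints; see [3,12,13]. Generic results based on Sard's theorem [1,2,17] perturb the right-hand sides, and so change the feasible set.

The closest results for a fixed feasible set concern nondegeneracy. Following an idea of Pataki and Tunçel [14], Drusvyatskiy and Lewis [7] proved that if $h$ is convex, or locally convex up to a quadratic, then almost no vector lies on the relative boundary of a subdifferential $\partial h(x)$. Drusvyatskiy, Ioffe and Lewis [6] treated semi-algebraic functions. For convex problems, [7] readily answers our question. These results do not cover (SIP) even when all constraints are quadratic: every closed set is the feasible set of such a system, and $f$ is an arbitrary locally Lipschitz function.

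We show that the answer depends on the smoothness of the individual constraints.

- If each $g_i$ is lower-$C^2$, then under the KTCQ closedness is unnecessary for almost every linear perturbation of $f$ (Theorem 4.2). No uniformity in $i$ is required.
- For the same constraints under the GCQ, both closedness and concavity are unnecessary for almost every objective $f(x-a)-\langle v,x\rangle$. The KKT condition then holds with a Fréchet subgradient of $f$ (Theorem 4.3).
- For $n\le2$, Clarke regularity of the constraints suffices in the first statement (Theorem 4.4).
- For $n\ge3$, no modulus of continuity of the gradients weaker than the Lipschitz one suffices. Although the KTCQ holds everywhere, multipliers may be missing at every optimal solution of *every* nonzero linear objective that is bounded below, and these objectives fill an open half-space (Theorem 5.2).

The last construction also shows that the theorem of [7] does not extend from lower-$C^2$ to lower-$C^{1,\alpha}$ functions for any $\alpha<1$, even at global minimizers.

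Section 2 collects notation and known results, and Sect. 3 treats the constraint qualifications. The optimality conditions are proved in Sect. 4, where examples delimit their hypotheses. Section 5 contains the construction.

## 2 Notations and preliminaries

Our general references are [4,15]. For $M\subseteq\mathbb R^n$, let $\operatorname{cone}M$ be the convex cone generated by $M$ and the origin. The polar and the strict polar of $M$ are

$$M^0=\{d\mid\langle\xi,d\rangle\le0\ \ \forall\xi\in M\},\qquad M^s=\{d\mid\langle\xi,d\rangle<0\ \ \forall\xi\in M\}.$$

We write $\operatorname{ri}$ and $\operatorname{rb}$ for relative interior and relative boundary. Every nonempty convex cone $C$ satisfies

$$\operatorname{ri}\overline C=\operatorname{ri}C\neq\varnothing,\qquad \overline C+\operatorname{ri}C\subseteq\operatorname{ri}C. \tag{1}$$

"Null" and "almost every" refer to Lebesgue measure. A *rational ball* is a closed ball with rational centre and positive rational radius.

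Let $P$ be closed and $\bar x\in P$. A vector $d$ belongs to the contingent cone $T(P,\bar x)$ if $\bar x+t_kd_k\in P$ for some $t_k\downarrow0$ and $d_k\to d$. It belongs to the cone of attainable directions $A(P,\bar x)$ if such $d_k$ exist for every sequence $t_k\downarrow0$. The proximal normal cone $N^p(P,\bar x)$ consists of the vectors $w$ for which there is $r>0$ with

$$\langle w,x-\bar x\rangle\le r|x-\bar x|^2\qquad\forall x\in P. \tag{2}$$

It suffices to check (2) near $\bar x$, since $r$ may be enlarged. The cone $N^p(P,\bar x)$ is convex and lies in $T(P,\bar x)^0$.

The Clarke subdifferential $\partial_cf(x)$ is the compact convex set with support function $f^0(x;\cdot)$. The function $f$ is *regular* at $x$ if the directional derivative $f'(x;\cdot)$ exists and equals $f^0(x;\cdot)$. The Fréchet subdifferential $\hat\partial f(x)\subseteq\partial_cf(x)$ consists of the vectors $\xi$ with $f(x+e)\ge f(x)+\langle\xi,e\rangle+o(|e|)$.

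A function is *lower-$C^2$* if near each point it becomes convex after adding a multiple of $|\cdot|^2$. Examples are convex functions, $C^{1,1}$ functions (those with locally Lipschitz gradient), and finite maxima of these.

We shall use three known results.

**Theorem 2.1** ([7, Theorem 3.3], based on Larman [11]) *If $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and convex, then $\bigcup_x\operatorname{rb}\partial h(x)$ is null.*

**Theorem 2.2** (Rademacher, Alexandrov; see [15]) *A locally Lipschitz function is differentiable almost everywhere. A finite convex function has a second-order Taylor expansion at almost every point.*

**Theorem 2.3** (Danskin; see [15, Theorem 10.31]) *Let $\Omega$ be a nonempty compact metric space, and let $u$ and $\nabla_xu$ be continuous on $\mathbb R^n\times\Omega$. Then $\theta(x)=\max_{i\in\Omega}u(x,i)$ is locally Lipschitz and regular, and*
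$$\partial_c\theta(x)=\operatorname{conv}\{\nabla_xu(x,i)\mid u(x,i)=\theta(x)\}.$$

## 3 Constraint qualifications

Let $\pi=\{g_i(x)\le0\mid i\in I\}$ be a locally Lipschitz system with feasible set $P\ne\varnothing$. Put $G=\sup_{i\in I}g_i$ and, for $x\in P$,

$$I^x=\{i\in I\mid g_i(x)=0\},\qquad Z(x)=\bigcup_{i\in I^x}\partial_cg_i(x),\qquad C(x)=\operatorname{cone}Z(x).$$

**Definition 3.1** ([9]) At $\bar x\in P$, the system $\pi$ satisfies

(a) the GCQ, if $Z(\bar x)^0\subseteq\overline{\operatorname{conv}}\,T(P,\bar x)$;

(b) the KTCQ, if $Z(\bar x)^0\subseteq A(P,\bar x)$;

(c) the CCQ, if $Z(\bar x)^s\ne\varnothing$;

(d) the PLV property, if $G$ is Lipschitz near $\bar x$ and $\partial_cG(\bar x)\subseteq\operatorname{conv}Z(\bar x)$.

The KTCQ implies the GCQ. Our additional hypothesis concerns each constraint separately.

**Definition 3.2** The system $\pi$ is *proximal* at $\bar x\in P$ if for each $i\in I^{\bar x}$ and $\xi\in\partial_cg_i(\bar x)$ there is $r>0$ such that

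$$g_i(x)\ge\langle\xi,x-\bar x\rangle-r|x-\bar x|^2\quad\text{for all }x\text{ near }\bar x.$$

Both $r$ and the neighbourhood may depend on $i$ and $\xi$. By the subgradient inequality, a system of lower-$C^2$ functions is proximal at every feasible point.

**Lemma 3.3** *Let $\bar x\in P$.*

(a) *If $\pi$ is proximal at $\bar x$, then $C(\bar x)\subseteq N^p(P,\bar x)$.*

(b) *Suppose that $\pi$ is proximal at $\bar x$, or that all active constraints are regular at $\bar x$. If the GCQ holds at $\bar x$, then $\overline{C(\bar x)}=T(P,\bar x)^0$.*

*Proof* Part (a) holds because $g_i\le0$ on $P$ and $N^p(P,\bar x)$ is a convex cone. In (b), the inclusion $\overline{C(\bar x)}\subseteq T(P,\bar x)^0$ follows from (a) in the proximal case. In the regular case it follows from $g_i^0(\bar x;d)=g_i'(\bar x;d)\le0$ for $d\in T(P,\bar x)$ and $i\in I^{\bar x}$; see [9, Theorem 3.3]. Taking polars in the GCQ gives the reverse inclusion. □

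The next lemma will verify the qualifications in our examples.

**Lemma 3.4** *Suppose that $P$ is the epigraph of a locally Lipschitz function $H:\mathbb R^{n-1}\to\mathbb R$ that is directionally differentiable at $y$. Suppose also that $Z(y,H(y))=S\times\{-1\}$, where $\sup_{\xi\in S}\langle\xi,d\rangle=H'(y;d)$ for all $d$. Then the CCQ and the KTCQ hold at $(y,H(y))$.*

*Proof* The vector $(0,1)$ lies in the strict polar of $S\times\{-1\}$. If $(d,\zeta)$ lies in the polar, then $\zeta\ge H'(y;d)$. Given $t_k\downarrow0$, put

$$\zeta_k=\max\{\zeta,\ (H(y+t_kd)-H(y))/t_k\}.$$

Then $\zeta_k\to\zeta$ and $(y,H(y))+t_k(d,\zeta_k)\in P$. □

## 4 Necessary optimality conditions for almost every objective

For $a,v\in\mathbb R^n$, let SIP$(a,v)$ be the problem of minimizing $f(x-a)-\langle v,x\rangle$ over $P$. Its KKT condition at $\bar x$ is

$$v\in\partial_cf(\bar x-a)+C(\bar x). \tag{KKT}$$

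By Carathéodory's theorem, this means that $v\in\partial_cf(\bar x-a)+\sum_{i\in I^{\bar x}}\lambda_i\partial_cg_i(\bar x)$ with multipliers $\lambda_i\ge0$, at most $n$ of them nonzero.

Adding a proximal normal to $v$ preserves a minimizer up to a quadratic error. The first lemma says that, for almost every $v$, a small multiple of the normal may also be *subtracted*. Its first step is a standard consequence of Alexandrov's theorem. Its second step adapts the change of variables in [7, Theorem 3.6] to convex envelopes.

**Lemma 4.1** *There is a null set $E\subset\mathbb R^n$, depending only on $f$ and $P$, with the following property. If $v\notin E$, $\bar x$ is a local minimizer of SIP$(0,v)$, and $w\in N^p(P,\bar x)$, then for all small $\varepsilon>0$*

$$f(x)-f(\bar x)-\langle v,x-\bar x\rangle\ \ge\ \varepsilon\big(|x-\bar x|^2-\langle w,x-\bar x\rangle\big)\quad\text{for all }x\in P\text{ near }\bar x. \tag{3}$$

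*Proof* Fix a rational ball $B$ with $K=P\cap B\neq\varnothing$. Put

$$\varphi(v)=\max_{x\in K}\{\langle v,x\rangle-f(x)\},$$

and let $S(v)\subseteq\partial\varphi(v)$ be the set of maximizers. Every local minimizer lies in $S(v)\cap\operatorname{int}B$ for some such ball. It is therefore enough to find a null set for each $B$. For $\bar x\in S(v)$, denote the left side of (3) by $D(x)$, so that $D\ge0$ on $K$.

*Step 1.* Discard the null set where $\varphi$ has no second-order expansion. For the remaining $v$, there is $M>0$ such that for small $p$ and all $x\in K$,

$$\varphi(v)-D(x)+\langle p,x\rangle\le\varphi(v+p)\le\varphi(v)+\langle p,\bar x\rangle+M|p|^2.$$

Taking $p=(x-\bar x)/(2M)$ and $\kappa=1/(4M)$ gives

$$D(x)\ge\kappa|x-\bar x|^2\quad\text{for }x\in K\text{ near }\bar x. \tag{4}$$

*Step 2.* For an integer $r\ge1$, consider the function equal to $f+r|\cdot|^2$ on $K$ and to $+\infty$ elsewhere. Let $h_r$ be its closed convex envelope, which is proper. For $\bar x\in S(v)$ put $u=v+2r\bar x$. We claim that

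$$u+p\in\partial h_r(\bar x)\iff D(x)+r|x-\bar x|^2\ge\langle p,x-\bar x\rangle\quad\forall x\in K. \tag{5}$$

The right side says that the original function has an affine minorant with slope $u+p$ that is exact at $\bar x$. This is true for $p=0$, so the function and its envelope agree at $\bar x$. They have the same affine minorants, and (5) follows.

The set $E_r=\bigcup_x\operatorname{rb}\partial h_r(x)$ is null by Theorem 2.1. If $x\in S(v)$ and $x'\in S(v')$, then $\langle v-v',x-x'\rangle\ge0$, and hence

$$|v-v'|\le|(v+2rx)-(v'+2rx')|.$$

Thus the set of $v$ with $v+2r\bar x\in E_r$ for some $\bar x\in S(v)$ is a Lipschitz image of a subset of $E_r$, and is null. Discard it for every $r$. For the remaining $v$ we always have $u\in\operatorname{ri}\partial h_r(\bar x)$.

*Step 3.* Let $w$ satisfy (2) with an integer $r$. By (5), $u+w\in\partial h_r(\bar x)$. Since $u$ is a relative interior point, $u-\tau w\in\partial h_r(\bar x)$ for some $\tau>0$. By (5) again,

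$$D(x)\ge-\tau\langle w,x-\bar x\rangle-r|x-\bar x|^2\qquad\forall x\in K.$$

Multiply this inequality by $\mu\in(0,1)$ and add $1-\mu$ times (4). For all small $\mu$ we have $(1-\mu)\kappa-\mu r\ge\mu\tau$, which gives (3) with $\varepsilon=\mu\tau$. □

**Theorem 4.2** (KKT condition) *Let $v$ lie outside the null set of Lemma 4.1, and let $\bar x$ be a local minimizer of SIP$(0,v)$ at which $\pi$ is proximal. Suppose that the KTCQ holds at $\bar x$, or that the GCQ holds and $f$ is differentiable at $\bar x$. Then*

$$v\in\partial_cf(\bar x)+\operatorname{ri}C(\bar x).$$

*In particular,* (KKT) *holds.*

*Proof* Write $C=C(\bar x)$ and choose $w\in\operatorname{ri}C$. By Lemma 3.3(a), $w$ is a proximal normal, so (3) holds for some $\varepsilon>0$. Substitute $x=\bar x+t_kd_k$, divide by $t_k$, and pass to the limit to obtain

$$f^0(\bar x;d)\ge\langle v-\varepsilon w,d\rangle\qquad\forall d\in T(P,\bar x). \tag{6}$$

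Under the KTCQ this holds for all $d\in C^0$. The closed convex set $\partial_cf(\bar x)+\overline C$ has support function $f^0(\bar x;\cdot)$ on $C^0$ and $+\infty$ elsewhere. Hence

$$v-\varepsilon w\in\partial_cf(\bar x)+\overline C. \tag{7}$$

If $f$ is differentiable at $\bar x$, then (6) holds with $\langle\nabla f(\bar x),d\rangle$ on the left, and so extends to $\overline{\operatorname{conv}}\,T(P,\bar x)$. Since $\nabla f(\bar x)\in\partial_cf(\bar x)$, the GCQ then gives (7).

In both cases, add $\varepsilon w$ to (7) and use (1). □

The proof uses the KTCQ only through the Abadie inclusion $Z(\bar x)^0\subseteq T(P,\bar x)$.

To treat nonsmooth objectives under the GCQ, we also translate $f$. We use the familiar fact that a derivative of an infimal convolution is a Fréchet subgradient of both terms. By itself this would produce only an element of $\overline{C(\bar x)}$. We therefore apply it to countably many modified problems, chosen so as to push that element into the relative interior.

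**Theorem 4.3** (KKT condition) *There is a null set $E\subset\mathbb R^{2n}$, depending only on $f$ and $P$, with the following property. If $(a,v)\notin E$ and $\bar x$ is a local minimizer of SIP$(a,v)$ at which $\pi$ is proximal and satisfies the GCQ, then*

$$v\in\hat\partial f(\bar x-a)+\operatorname{ri}C(\bar x).$$

*In particular,* (KKT) *holds.*

*Proof* The first two steps define $E$.

*Step 1.* Consider three conditions on $(a,v,\bar x,w)$ with $\bar x\in P$:

- $\bar x$ is a local minimizer of SIP$(a,v)$;
- $w\in N^p(P,\bar x)$;
- for some integer $k\ge1$, inequality (3) holds for $f(\cdot-a)$ with $\varepsilon=1/k$ at all $x\in P$ with $|x-\bar x|<1/k$.

Each condition defines a countable union of closed sets. The set where the first two hold and the third fails is therefore Borel. Its projection to the $(a,v)$-space is analytic, hence Lebesgue measurable [10]. By Lemma 4.1, each section of the projection with fixed $a$ is null. By Fubini's theorem the projection is null, and we include it in $E$. At a local minimizer, (3) remains true when $\varepsilon$ is decreased.

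*Step 2.* For $q\in\mathbb Q^n$, a rational $\eta>0$ and an integer $r\ge1$, define the compact set

$$\Omega=\{(y,w)\mid y\in P,\ |y|\le r,\ |w-q|\le\eta,\ \langle w,x-y\rangle\le r|x-y|^2\ \ \forall x\in P\}.$$

When it is nonempty, put

$$\theta(x)=\max_{(y,w)\in\Omega}\{\langle w,x-y\rangle-2r|x-y|^2\}.$$

For $x\in P$, the expression in braces is at most $-r|x-y|^2$. Suppose that $W(x)=\{w\mid(x,w)\in\Omega\}$ is nonempty. Then the maximizers are exactly the pairs $(x,w)$ with $w\in W(x)$, and Theorem 2.3 gives

$$\theta(x)=0,\qquad\theta'(x;d)=\max_{w\in W(x)}\langle w,d\rangle. \tag{8}$$

For each such $\theta$, each rational $\varepsilon>0$, and each rational ball $B$ meeting $P$, the function

$$V(a,v)=\min_{x\in P\cap B}\{f(x-a)-\langle v,x\rangle+\varepsilon\theta(x)\} \tag{9}$$

is locally Lipschitz. We add to $E$ the points of nondifferentiability of these countably many functions.

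*Step 3.* Let $(a,v)$ and $\bar x$ be as in the statement. Write $C=C(\bar x)$ and $T=T(P,\bar x)$, so that $\overline C=T^0$ by Lemma 3.3. Let $L$ be the span of $C$, and let $U$ be the closed unit ball of $L$.

Choose $w\in\operatorname{ri}C$ and a rational $\eta>0$ with $w+3\eta U\subseteq C$. Since $w$ is a proximal normal, we can choose $q$ and $r$ so that $(\bar x,w)\in\Omega$. By Step 1, inequality (3) applies to $w/(2r)$. It gives a rational $\varepsilon>0$ such that, for $x\in P$ near $\bar x$,

$$f(x-a)-f(\bar x-a)-\langle v,x-\bar x\rangle\ \ge\ \varepsilon\big(2r|x-\bar x|^2-\langle w,x-\bar x\rangle\big)\ \ge\ -\varepsilon\theta(x).$$

As $\theta(\bar x)=0$, the point $\bar x$ attains the minimum in (9) for some rational ball $B$ containing $\bar x$ in its interior. Put $\xi=-\nabla_aV(a,v)$.

*Step 4.* Testing $V(a-e,v)$ with $x=\bar x$ gives

$$f(\bar x-a+e)-f(\bar x-a)\ge V(a-e,v)-V(a,v)=\langle\xi,e\rangle+o(|e|).$$

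Thus $\xi\in\hat\partial f(\bar x-a)$. If $\bar x+e\in P\cap B$, testing $V(a+e,v)$ with $x=\bar x+e$ gives

$$\langle v-\xi,e\rangle\le\varepsilon\theta(\bar x+e)+o(|e|).$$

By (8) and the Lipschitz continuity of $\theta$,

$$\langle v-\xi,d\rangle\le\varepsilon\max_{w'\in W(\bar x)}\langle w',d\rangle\qquad\forall d\in T. \tag{10}$$

Every $w'\in W(\bar x)$ is a proximal normal, so $w'\in T^0\subseteq L$. Moreover $|w'-w|\le2\eta$, and hence $w'+\eta U\subseteq C\subseteq T^0$. Adding $\varepsilon\eta\langle b,d\rangle$ to both sides of (10), we get

$$\langle v-\xi+\varepsilon\eta b,d\rangle\le0\qquad\forall b\in U,\ d\in T.$$

Therefore $v-\xi+\varepsilon\eta U\subseteq\overline C$, and $v-\xi\in\operatorname{ri}C$ by (1). □

In the plane, no second-order hypothesis is needed.

**Theorem 4.4** *Let $n\le2$. For almost every $v$, condition* (KKT) *holds at every local minimizer of SIP$(0,v)$ at which the KTCQ holds and all active constraints are regular.*

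*Proof* Let $\Sigma$ be the set of $x\in P$ for which $T(P,x)^0$ has nonempty interior. If $q$ is a rational point of this interior, then $\langle q,d\rangle<0$ for all nonzero $d\in T(P,x)$. Hence $x$ is a strict local maximizer of $\langle q,\cdot\rangle$ on $P$. A function has only countably many strict local maximizers, so $\Sigma$ is countable. Discard the boundaries of the convex sets $\partial_cf(x)+T(P,x)^0$ with $x\in\Sigma$. Their union is null.

Let $\bar x$ be a minimizer as in the statement. Local minimality gives (6), and hence (7), with $\varepsilon=0$. Also $\overline{C(\bar x)}=T(P,\bar x)^0$ by Lemma 3.3.

If $\bar x\notin\Sigma$, then $C(\bar x)$ lies in a line and is closed. If $\bar x\in\Sigma$, then $v$ is an interior point of the closure of the convex set $\partial_cf(\bar x)+C(\bar x)$, and so belongs to that set. □

The next example shows that regularity cannot be dropped in Theorem 4.4.

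**Example 4.5** Let $P$ be the unit disc, and let $u^\perp$ denote the rotation of $u$ through a right angle. Describe $P$ by $g_0=\operatorname{dist}(\cdot,P)^2$ and

$$g_{u,k}(x)=\min\{0,\langle u+u^\perp/k,\,x-u\rangle\}-|x-u|^2,\qquad|u|=1,\ k=1,2,\dots$$

At a boundary point $u$, the set $Z(u)$ is the union of the segments $[0,u+u^\perp/k]$. Thus $Z(u)^0\subseteq\{u\}^0=A(P,u)$, and the KTCQ holds throughout $P$. But $u\notin C(u)$. So for $f=0$, condition (KKT) fails at the optimal solution for every $v\ne0$.

The translation cannot be omitted from Theorem 4.3.

**Example 4.6** Take the system from [9] with constraint functions $-x_1$, $-x_2$ and $x_1x_2-1/k$, $k\ge3$. Its feasible set is the union of the two nonnegative half-axes. The GCQ holds at $0$, and $C(0)=\mathbb R^2_-$.

The function $f(x)=|x_1-x_2|-(x_1+x_2)/2$ equals $|x|/2$ on $P$, so $0$ solves SIP$(0,v)$ whenever $|v|<1/2$. Every vector in $\partial_cf(0)+C(0)$ has coordinate sum at most $-1$. Hence (KKT) fails for all these $v$.

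Finally, the exceptional set in Theorem 4.2 can have full Hausdorff dimension, even for linear data.

**Example 4.7** Let $m:[0,1]\to[1,2]$ be a continuous function whose graph has Hausdorff dimension $2$; see [18]. Put $e(s)=(\cos s,\sin s)$. In $\mathbb R^2\times\mathbb R$ take $f=0$ and the constraints

$$t(\langle e(s),x\rangle-1)-z\le0,\qquad0\le s\le1,\quad0\le t<m(s).$$

Then $P$ is the epigraph of $H(x)=\max\{t(\langle e(s),x\rangle-1)\mid 0\le s\le1,\ 0\le t\le m(s)\}$. At $p=(e(s),0)$ we have $Z(p)=\{(te(s),-1)\mid0\le t<m(s)\}$, so the KTCQ holds at $p$ by Theorem 2.3 and Lemma 3.4.

For $v=\lambda(m(s)e(s),-1)$ with $\lambda>0$, the point $p$ is optimal and $v\notin C(p)$. These vectors form a diffeomorphic image of $\operatorname{graph}(m)\times(0,\infty)$, which has dimension $3$. Since translations do not change $f$, the example also shows that the linear perturbation cannot be omitted from Theorem 4.3.

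## 5 Failure of the conditions below $C^{1,1}$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A differentiable function $g$ is of class $C^{1,\omega}$ if on each bounded set $|\nabla g(x)-\nabla g(y)|$ is at most a constant times $\omega(|x-y|)$.

By concavity, either $\omega(t)=O(t)$, in which case $C^{1,\omega}=C^{1,1}$, or

$$\omega(t)/t\to\infty\quad\text{as }t\downarrow0. \tag{11}$$

Condition (11) holds for $\omega(t)=t^\alpha$ with $0<\alpha<1$. It also holds for a modulus equal to $t\log(e/t)$ near $0$.

Our construction uses a lacunary series. Such series are a classical source of space-filling curves [16], and rough paths are known to be able to have smooth convex hulls [5]. Optimal transport suggests an almost-everywhere version of the next lemma, because a measure that vanishes on all graphs of differences of convex functions can be transported by a convex gradient; see [8]. We need a statement about every point, and prove it directly.

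**Lemma 5.1** *Suppose that* (11) *holds. There are $\gamma\in C^{1,\omega}(\mathbb R)$ and a convex $C^1$ function $\psi:\mathbb R^2\to\mathbb R$ such that $\nabla\psi$ maps the graph of $\gamma$ onto $\mathbb R^2$.*

*Proof* *Step 1.* We choose numbers $N_k\ge k$ inductively, and put $\delta_k=2^{-k}\omega(1/N_k)/N_k$. For fixed $k$, as $N_k\to\infty$ we have $\delta_k\to0$ and, by (11), $\delta_kN_k^2\to\infty$. So we can arrange that

$$\delta_kN_k^2\ge k\Big(1+\sum_{j<k}\delta_jN_j^2\Big),\qquad\delta_{k+1}\le\frac{\delta_k}{k+1}. \tag{12}$$

The second condition gives $\sum_{j>k}\delta_j\le\delta_k/k$. Define

$$\gamma(s)=s^3+\sum_{k\ge1}\delta_k\sin N_ks,\qquad F(s)=s^4-\sum_{k\ge1}\delta_k\cos N_ks.$$

Since $\sum_k\delta_kN_k\le\omega(1)$, both series may be differentiated term by term. Over a distance $t$, the derivative of the $k$th term changes by at most

$$2^{-k}\omega(1/N_k)\min\{2,N_kt\}\le2^{1-k}\omega(t).$$

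Here we use monotonicity of $\omega$ when $t\ge1/N_k$, and concavity when $t\le1/N_k$. Thus $\gamma,F\in C^{1,\omega}$.

*Step 2.* For $v\in\mathbb R^2$, consider the coercive function $u_v(s)=F(s)-v_1s-v_2\gamma(s)$. We claim that *a given $\bar s$ minimizes $u_v$ for at most one $v$.*

Write $(1,v_2)=\rho(\cos\beta,\sin\beta)$ with $\rho>0$ and $|\beta|<\pi/2$. Then

$$u_v(s)=p(s)-\rho\sum_{j\ge1}\delta_j\cos(N_js-\beta),\qquad p(s)=s^4-v_2s^3-v_1s.$$

Suppose that $\bar s$ minimizes $u_v$, and fix $k$. Let $s^-\le\bar s<s^+$ be consecutive solutions of $\cos(N_ks-\beta)=1$, so that $s^+-s^-=2\pi/N_k$. Write $\bar s=\lambda s^-+(1-\lambda)s^+$, and put

$$\Delta h=\lambda h(s^-)+(1-\lambda)h(s^+)-h(\bar s).$$

Minimality gives $\Delta u_v\ge0$. For $h\in C^2$ we have $|\Delta h|\le\frac{\pi^2}{2N_k^2}\max_{[s^-,s^+]}|h''|$. Let $M$ bound $|p''|$ on $[\bar s-2\pi,\bar s+2\pi]$. By (12), the contributions to $\Delta u_v$ are as follows.

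- The polynomial $p$ and the terms with $j<k$ contribute at most $\pi^2(M+\rho)\delta_k/(2k)$.
- The terms with $j>k$ contribute at most $2\rho\delta_k/k$.
- The term with $j=k$ contributes exactly $-\rho\delta_k\big(1-\cos(N_k\bar s-\beta)\big)$.

Hence $1-\cos(N_k\bar s-\beta)=O(1/k)$, and therefore

$$(\cos N_k\bar s,\ \sin N_k\bar s)\to(\cos\beta,\ \sin\beta).$$

So $\bar s$ determines $v_2=\tan\beta$. The equation $u_v'(\bar s)=0$ then determines $v_1$, which proves the claim.

*Step 3.* Consider the finite convex function

$$\varphi(v)=\max_{s\in\mathbb R}\{v_1s+v_2\gamma(s)-F(s)\}.$$

If $\varphi$ were affine on a nontrivial segment, a maximizer for the midpoint would be a maximizer along the whole segment. This contradicts Step 2, so $\varphi$ is strictly convex.

Let $\psi=\varphi^*$ be its conjugate. Then $\psi(s,\gamma(s))\le F(s)$. Since $\gamma(s)=s^3+O(1)$, the graph of $\gamma$ lies in no closed half-plane, and its convex hull is $\mathbb R^2$. Thus $\psi$ is finite everywhere.

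The nonempty set $\partial\psi(x)$ consists of the maximizers of the strictly concave function $\langle x,\cdot\rangle-\varphi$. It is therefore a singleton, and $\psi\in C^1$. Finally, given $v$, let $\bar s$ minimize $u_v$. Then $(\bar s,\gamma(\bar s))\in\partial\varphi(v)$, that is, $\nabla\psi(\bar s,\gamma(\bar s))=v$. □

**Theorem 5.2** *Let $n\ge3$, and suppose that* (11) *holds. There are two systems $\pi_1,\pi_2$ of $C^{1,\omega}$ functions on $\mathbb R^n$, with the same feasible set $P$, that have the following properties.*

(a) *The system $\pi_1$ satisfies the CCQ and the KTCQ at every point of $P$.*

(b) *The system $\pi_2$ has a compact metric index set, and its functions and gradients are jointly continuous in the point and the index. It satisfies the PLV property and the KTCQ at every point of $P$.*

(c) *A nonzero linear objective is bounded below on $P$ exactly when its last coefficient is positive. Every such objective attains its minimum, and none of its optimal solutions satisfies the KKT condition for $\pi_1$ or for $\pi_2$.*

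*Proof* Write points as $(x,z)\in\mathbb R^{n-1}\times\mathbb R$. Take $\gamma$ and $\psi$ from Lemma 5.1, and extend $\psi$ to $\mathbb R^{n-1}$ by adding $x_3^2+\dots+x_{n-1}^2$. Put $\sigma(x)=x_2-\gamma(x_1)$. Then $\nabla\sigma$ never vanishes, and

$$\nabla\psi(\{\sigma=0\})=\mathbb R^{n-1}. \tag{13}$$

Let $\chi(\tau)=\max\{\tau,0\}+\tau^2$. This convex function is positive except at $0$. We have $\partial\chi(0)=[0,1]$, and for $\tau\ne0$ the set $\partial\chi(\tau)$ consists of one nonzero number. Let $P$ be the epigraph of

$$H=\psi+\chi\circ\sigma.$$

For $(y,t)$ in the closed set $\Lambda=\{(y,t)\mid t\in\partial\chi(\sigma(y))\}$, define the $C^{1,\omega}$ function

$$g_{y,t}(x,z)=H(y)+\langle\nabla\psi(y),x-y\rangle+t\big(\sigma(x)-\sigma(y)\big)-|x-y|^2-z.$$

By convexity of $\psi$ and $\chi$,

$$g_{y,t}(x,z)\le H(x)-z-|x-y|^2,\quad\text{with equality for }x=y. \tag{14}$$

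(a) Let $\pi_1$ consist of the functions $g_{y,t}$ with $(y,t)\in\Lambda$ and $t\ne0$. Every $y$ occurs. By (14), the feasible set is $P$, and the only feasible point at which $g_{y,t}$ is active is $(y,H(y))$.

At interior points of $P$ no constraint is active, so both qualifications hold. At a boundary point,

$$Z(y,H(y))=\{(\nabla\psi(y)+t\nabla\sigma(y),\,-1)\mid t\in\partial\chi(\sigma(y)),\ t\ne0\}. \tag{15}$$

The chain rule gives

$$H'(y;d)=\max\{\langle\nabla\psi(y)+t\nabla\sigma(y),d\rangle\mid t\in\partial\chi(\sigma(y))\}.$$

Omitting $t=0$ does not change the supremum, so Lemma 3.4 applies.

(b) The functions $g_{y,t}$ lie in the finite-dimensional space $\mathcal F$ spanned by $1,x_1,\dots,x_{n-1},z,|x|^2$ and $\sigma(x)$, and they depend continuously on $(y,t)$. Fix a norm on $\mathcal F$, and put

$$\tilde g_{y,t}=\frac{|t|}{(1+|y|+|t|)^2\,(1+\|g_{y,t}\|)}\;g_{y,t},\qquad(y,t)\in\Lambda.$$

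This is a continuous map from $\Lambda$ to $\mathcal F$ that tends to $0$ at infinity. Its image together with $0$ is therefore compact. Let $\pi_2$ be this set of functions, indexed by itself. Values and gradients are jointly continuous because $\mathcal F$ is a finite-dimensional space of $C^1$ functions.

The system $\pi_2$ is obtained from $\pi_1$ by rescaling the constraints by positive factors and adjoining the zero function. So it has the same feasible set and the same cones $C(\cdot)$, and it satisfies the KTCQ everywhere. Its supremum function vanishes on $P$, and Theorem 2.3 gives the PLV property.

(c) Since $P$ is the epigraph of a finite function, a nonzero linear objective with nonpositive last coefficient is unbounded below. Every other nonzero linear objective is a positive multiple of $z-\langle c,x\rangle$ for some $c\in\mathbb R^{n-1}$. Minimizing it amounts to minimizing

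$$\big(\psi(x)-\langle c,x\rangle\big)+\chi(\sigma(x)).$$

By (13) and the convexity of $\psi$, some point minimizes both summands. The optimal solutions are therefore exactly the points $(y,H(y))$ with $\nabla\psi(y)=c$ and $\sigma(y)=0$.

By (15), the KKT condition at such a point, for either system, requires a finite representation

$$(c,-1)=\sum_j\lambda_j\,(c+t_j\nabla\sigma(y),\,-1),\qquad\lambda_j\ge0,\quad0<t_j\le1.$$

The last coordinate gives $\sum_j\lambda_j=1$. The other coordinates then give $\sum_j\lambda_jt_j=0$, which is impossible. □

We can now answer the question of the introduction for each class $C^{1,\omega}$.

**Corollary 5.3** *For a dimension $n$ and a modulus $\omega$, the following are equivalent.*

(i) *For every $C^{1,\omega}$ system on $\mathbb R^n$ that satisfies the KTCQ at all feasible points, and every locally Lipschitz $f$, all local minimizers of SIP$(0,v)$ satisfy* (KKT) *for almost every $v$.*

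(ii) *Either $n\le2$, or $\omega(t)=O(t)$ as $t\downarrow0$.*

*Proof* Theorems 4.2 and 4.4 show that (ii) implies (i). If (ii) fails, apply Theorem 5.2 with $f=0$. □

**Remark 5.4** The two systems in Theorem 5.2 cannot be replaced by a single one with all the listed properties. Indeed, the CCQ and the PLV property together give multipliers for every objective, by the usual Fritz John argument.

To see this, let $\bar x$ be a local minimizer of (SIP). If $G(\bar x)<0$, then $0\in\partial_cf(\bar x)$. Otherwise $\bar x$ locally minimizes $\max\{f-f(\bar x),G\}$. Hence $0=\lambda\xi+(1-\lambda)\zeta$ for some $\lambda\in[0,1]$, $\xi\in\partial_cf(\bar x)$ and $\zeta\in\partial_cG(\bar x)\subseteq\operatorname{conv}Z(\bar x)$. The CCQ gives $\zeta\ne0$, so $\lambda>0$.

**Remark 5.5** (On generic nondegeneracy) Take $n=3$ and $\omega(t)=t^\alpha$ with $0<\alpha<1$. By (14), the function $H:\mathbb R^2\to\mathbb R$ is locally the maximum of a compact family of functions with uniformly $\alpha$-Hölder gradients. In other words it is lower-$C^{1,\alpha}$, and in particular regular.

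For *every* $c\in\mathbb R^2$, the function $H-\langle c,\cdot\rangle$ attains its minimum. At each minimizer $y$, the vector $c$ is an endpoint of the nontrivial segment

$$\partial_cH(y)=c+[0,1]\,\nabla\sigma(y).$$

Thus the lower-$C^2$ hypothesis in [7, Corollary 3.10] cannot be weakened to any Hölder condition. The counterexample mentioned in [7] is of a different kind, since it concerns Clarke critical points of a nonregular function.
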